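# Finding a Tree of Minimum Recoloring Distance Is Fixed Parameter Tractable in the Distance and the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

A *character* is a coloring of a set of species. It is *convex* on a tree whose leaves are the species if the subtrees spanned by different colors are disjoint. Given several characters, the *recoloring distance* of a tree is the least number of entries of the species-by-character matrix that must be changed to make all the characters convex on it.

Algorithms for convex recoloring take the tree as part of the input. In phylogenetic reconstruction, however, the tree is the object one is looking for. For characters with two or three states, a tree of small recoloring distance can be found by branching on small obstructions. With eight states, minimal obstructions can be arbitrarily large.

We show that for $n$ species and $m$ characters with at most $r$ states each, a tree of recoloring distance at most $k$ can be found, if one exists, in time $2^{\mathrm{poly}(k,r)}(nm)^{O(1)}$. The same bound holds when each of the $k$ corrections may either change an entry or remove a whole species, and the algorithm minimizes any non-negative weight over such corrections.

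## 1 Introduction

**Problem statement and motivation.** Let $S$ be a set of $n$ species described by $m$ characters. A character assigns one of at most $r$ states, or colors, to each species. A *perfect phylogeny* is a tree with leaf set $S$ on which every character is convex. A single wrong entry or mislabeled species may be enough to rule one out, so it is natural to ask for the smallest correction of the data that restores a perfect phylogeny.

Moran and Snir [13] introduced the recoloring distance to measure such corrections. Bar-Yehuda, Feldman, and Rawitz [2] motivate their study by the goal of finding a tree that minimizes this distance. Their algorithms evaluate a given tree, where the characters can be treated one at a time. We consider the search for the tree itself, in which all the characters interact.

We allow two kinds of corrections. An *item* is either an entry $(v,c)$, where $v$ is a species and $c$ is a character, or a whole species. A set of items is a *cover* if a perfect phylogeny exists once its entries are erased and its species are removed. Given $k$ and a weight function $w$ from the items to $\mathbb{Q}_{\ge0}\cup\{\infty\}$, the goal is to find a cover of minimum weight among those with at most $k$ items. Infinite weights on the species give the problem of minimum recoloring distance. Infinite weights on the entries give the problem of finding a largest set of species that has a perfect phylogeny.

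**Previous Results.** For a given tree, computing the recoloring distance is NP-hard [13]. Bar-Yehuda et al. [2] gave a $(2+\varepsilon)$-approximation and an exact $O(n^2+nk2^k)$ time algorithm for unit weights and distance $k$.

When the tree is unknown, the case $k=0$ is the perfect phylogeny problem. It is NP-hard for unbounded $r$ [5, 15]. Agarwala and Fernández-Baca [1] showed that it is fixed parameter tractable in $r$, and Kannan and Warnow [9] obtained a running time of $O(4^rnm^2)$.

For $r=2$ the rooted entry version is the *minimum flip* problem. It is NP-hard and fixed parameter tractable in $k$ [6]; faster algorithms and a kernel appear in [4, 10]. For $r=3$, Lam, Gusfield, and Sridhar [11] proved that a matrix with no perfect phylogeny contains three characters with none. Three such characters have at most 27 distinct rows, so a bounded search tree solves our problem. This argument does not extend to all $r$. Van Iersel, Jones, and Kelk [8] constructed, for every $t$, a set of 8-state characters that has no perfect phylogeny although every $t$ of them have one. For general $r$ we know of no published bound that removes $k$ from the exponent of the exhaustive search, which tries all sets of $k$ items in time $2^{O(k+r)}(nm)^{k+O(1)}$.

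A different relaxation counts the mutations in excess of a perfect phylogeny [3, 7]. One extra mutation may account for arbitrarily many wrong entries, and one removed species may account for arbitrarily many extra mutations. We make no claim about that objective.

**Our Results.** We give a deterministic algorithm that finds a minimum weight cover with at most $k$ items in time $2^{\mathrm{poly}(k,r)}$ times a polynomial in the input size (Theorem 3). The degree of this polynomial depends on neither $k$ nor $r$. By the hardness results above, neither parameter can be dropped unless P = NP. The dependence on the parameters is large, and we have not optimized it.

The algorithm rests on a locality theorem (Theorem 2). Mark every entry that belongs to some inclusion-minimal cover with at most $k$ items. Then each row and each column of the matrix has at most $2^{\mathrm{poly}(k,r)}$ marked entries, and supersets of this size can be computed. This lets a dynamic program guess the corrections that matter at one edge of the unknown tree without guessing the others.

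We borrow the use of partial colorings and covers from [2, 12]. Two further ideas come from [1, 9]: dynamic programming over unions of color classes of one character, and splitting a vertex of high degree according to the states that species share.

**Overview.** Section 2 introduces the notation. Section 3 gives a dynamic program that works with a supplied list of states, and the remaining sections construct a short list. Section 4 bounds the number of species that matter at an edge. Section 5 proves the locality theorem. Section 6 generates candidate edges, and Section 7 assembles the algorithm.

## 2 Preliminaries

In this section we restate convexity as a local test and record some properties of minimal covers.

### 2.1 Trees and Covers

A *tree on* $X$ has leaf set $X$, and its internal vertices have degree three. This loses no generality: a species at an internal vertex can be moved to a new leaf, and a vertex of high degree can be split, with the new vertices inheriting its colors. An edge splits $X$ into two *sides*, and an internal vertex splits it into three *branches*. The *hull* of $Y\subseteq X$ is the smallest subtree containing $Y$. Deleting leaves and suppressing vertices of degree two keeps disjoint hulls disjoint.

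The subtree on a side $U$ of an edge is rooted at the end of that edge. For $\emptyset\ne Y\subseteq U$, let $T|Y$ be the rooted tree induced by the leaves $Y$. Each internal vertex of $T|Y$ is a vertex of $T$, and its two lower branches are the intersections of $Y$ with its lower branches in $T$.

We view a character as a partition of $S$ into at most $r$ non-empty *classes*, where $r\ge2$. Classes of different characters are regarded as distinct. We write a set of items as $D=R\cup E$, where $R$ contains the removed species and $E$ the erased entries. Let $S'=S\setminus R$. The *live part* of a class $z$ of a character $c$ is
$$z^\circ=\{v\in z: v\notin R,\ (v,c)\notin E\}.$$

**Definition 1.** *A $D$-tree is a tree on $S'$ in which, for every character, the live parts of its classes have vertex-disjoint hulls. The set $D$ is a* cover *if a $D$-tree exists.*

Disjoint hulls can be extended to a convex coloring of the whole tree (see, e.g., [14]). Conversely, the entries changed by convex recolorings form a cover. Hence the minimum recoloring distance of a tree is the minimum size of a cover that consists of entries.

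An internal vertex lies in the hull of a set exactly when the set meets at least two of its branches. A leaf lies in the hull exactly when it belongs to the set.

**Observation 1.** *The live parts of a character have disjoint hulls if and only if, at every internal vertex, at most one of them meets two or more branches.*

### 2.2 Minimal Covers

Since weights are non-negative, some optimal cover is minimal with respect to inclusion. Any three species have a perfect phylogeny, so we assume that $n\ge4$. A minimal cover then leaves at least three species.

**Observation 2.** *If $(v,c)$ belongs to a minimal cover, then $v\notin R$, and the class of $v$ in $c$ has a non-empty live part.*

Indeed, in either remaining case the entry could be restored.

Let $Z$ be the set of species that are removed or have an erased entry. If $|D|\le k$ then $|Z|\le k$. Also, $z\setminus z^\circ\subseteq Z$ for every class $z$.

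**Definition 2.** *A* cluster *is $\emptyset$, $S'$, or a side of an edge of some $D$-tree. Let $U$ be a cluster.*

- *A set $A\subseteq S$* represents *$U$ if $A\setminus R=U$. It is* close *to $U$ if $A\triangle U\subseteq Z$.*
- *A class $z$* crosses *$U$ if it meets both $U$ and $S'\setminus U$. It* passes through *$U$ if $z^\circ$ meets both.*

A set that represents $U$ is close to $U$. If $A$ is close to $U$, then $S\setminus A$ is close to $S'\setminus U$.

### 2.3 Guessing

A quantity is *bounded* if it is at most $2^{(k+r)^{O(1)}}$, with an absolute constant in the exponent. An algorithm is *efficient* if its running time is a bounded multiple of a fixed polynomial in the input size.

Our procedures make $(k+r)^{O(1)}$ guesses, each among a bounded number of options. We execute all the runs and collect everything they output. For each minimal cover we will identify a sequence of *correct* guesses. A run is stopped if an instruction cannot be carried out, or if a set exceeds the size bound proved for correct guesses. Thus wrong guesses do not affect the bounds on time and output size.

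## 3 Dynamic Programming Algorithm

In this section we compute an optimal cover from a list that describes the edges of a suitable tree. Removed species are kept as leaves here, so that each of them is paid for once.

A *state* is a triple $(W,I,O)$, where $\emptyset\ne W\subsetneq S$ and $I,O$ are sets of classes. Informally, $I$ and $O$ contain the classes that may have live members inside and outside $W$. For a set of items $D$, define
$$\lambda(W)=\{z: z\subseteq W \text{ or } z^\circ\cap W\ne\emptyset\},\qquad \sigma_D(W)=(W,\lambda(W),\lambda(S\setminus W)).$$

**Definition 3.** *States $(W_1,I_1,O_1)$ and $(W_2,I_2,O_2)$* combine *into $(W,I,O)$ if*

1. *$W$ is the disjoint union of $W_1$ and $W_2$;*
2. *$I\supseteq I_1\cup I_2$, $O_1\supseteq O\cup I_2$, and $O_2\supseteq O\cup I_1$;*
3. *for each character, at most one class belongs to two or more of $I_1,I_2,O$.*

For a species $v$ and a set of classes $I$, there are two *options* for $(v,I)$. One is the set $\{v\}$. The other is the set of entries $(v,c)$ such that the class of $v$ in $c$ is not in $I$.

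Given a list $\mathcal L$ of states, we compute $F(\sigma,j)$ for $\sigma\in\mathcal L$ and $0\le j\le k$ by the following rules. An empty minimum is $\infty$.

1. If $\sigma=(\{v\},I,O)$, then $F(\sigma,j)$ is the least weight of an option for $(v,I)$ with at most $j$ items.
2. Otherwise, $F(\sigma,j)$ is the minimum of $F(\sigma_1,j_1)+F(\sigma_2,j-j_1)$ over $0\le j_1\le j$ and over $\sigma_1,\sigma_2\in\mathcal L$ that combine into $\sigma$.

Fix a species $v_0$. The algorithm minimizes $w(D_0)+F(\sigma,k-|D_0|)$ over the states $\sigma=(S\setminus\{v_0\},I,O)$ in $\mathcal L$ and the options $D_0$ for $(v_0,O)$ with $|D_0|\le k$. If the value is finite, tracing back the choices gives a tree on $S$ and an option at every leaf. The algorithm returns this tree and the union of the options. Its running time is polynomial in $|\mathcal L|$, $k$, and the input size.

**Theorem 1.** *Any set returned by the algorithm is a cover with at most $k$ items. Furthermore, let $|D|\le k$, and let $T$ be a tree on $S$ in which the live parts of each character have disjoint hulls. If $\mathcal L$ contains $\sigma_D(W)$ for every side $W$ of every edge of $T$, then the computed value is at most $w(D)$.*

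*Proof.* Consider the returned tree. The state $(W,I,O)$ of an edge assigns $I$ to the side $W$ and $O$ to the other side. We claim that the set assigned to a side contains every class with a live member in that side. For a single leaf this follows from the definition of the options. Any larger side is the union of two branches at a vertex, so the claim follows by induction from Condition 2. Condition 3 and Observation 1 now show that the hulls are disjoint. Deleting the removed species gives the tree required by Definition 1.

For the second part, root $T$ at $v_0$ and use the states $\sigma_D(W)$. Condition 2 holds because $\lambda$ is monotone. A class that belongs to $\lambda(X)$ and $\lambda(Y)$ for disjoint $X$ and $Y$ has live members in both, so Condition 3 holds by Observation 1. At a leaf in $R$ choose the first option, and at any other leaf choose the second. These options are disjoint subsets of $D$. ∎

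## 4 Boundaries

In this section we show that, after a simple reduction, the state of an edge depends on a bounded number of species.

**Lemma 1.** *Let $T$ be a tree on $X\subseteq S$, and let $U$ be a side of an edge. Consider only characters whose classes, restricted to $X$, have disjoint hulls in $T$. At most $2^{t+r}$ species of $X\setminus U$ belong to a class that meets $U$ and has at most $t$ members in $X\setminus U$.*

*Proof.* Let $v$ be such a species and $z$ such a class. In the rooted subtree on $X\setminus U$, the path from the root to $v$ lies in the hull of $z\cap X$. At most $t-1$ of the subtrees hanging from this path contain a member of $z$. Each of the others contains a member of another class of the same character. The hull of that class avoids the path, so all its members in $X$ lie in this subtree. There are therefore at most $r-1$ subtrees of the second kind, and $v$ has depth less than $t+r$. A binary tree has at most $2^{t+r}$ leaves of such depth. ∎

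Two species are *partners* if they belong to a common class of size at most $2k$. Let $\pi=2^{2k+r}+2k^2+k$.

**Lemma 2.** *A species with more than $\pi$ partners is removed by every cover with at most $k$ items.*

*Proof.* Let $D$ be such a cover, and let $u\notin R$. Restrict a $D$-tree to $(S\setminus Z)\cup\{u\}$, and apply Lemma 1 with $U=\{u\}$ and $t=2k$ to the characters $c$ with $(u,c)\notin E$. They give $u$ at most $2^{2k+r}$ partners outside $Z$. The other characters, of which there are at most $k$, give at most $2k^2$ partners. Finally, $|Z|\le k$. ∎

While such a species exists, we delete it, decrease $k$ by one, and recompute the partners and $\pi$. The resulting instance is *reduced*. A minimal cover within the original budget consists of the deleted species and a minimal cover of the reduced instance within the new budget. Conversely, adding the deleted species to a cover of the reduced instance gives a cover of the original one.

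From now on the instance is reduced, and $D$ is a minimal cover with at most $k$ items.

**Definition 4.** *For $A\subseteq S$, let $\Lambda(A)$ be the union of the sets $z\setminus A$ over all classes $z$ with $z\cap A\ne\emptyset$ and $|z\setminus A|\le k$. The* boundary *of $A$ is $\partial A=\Lambda(A)\cup\Lambda(S\setminus A)$.*

Let $\ell=2^{k+r}+k\pi+k$.

**Lemma 3.** *If $A$ is close to a cluster, then $|\Lambda(A)|\le\ell$ and $|\partial A|\le2\ell$.*

*Proof.* Consider $v\in\Lambda(A)\setminus Z$ and a class $z$ that witnesses this. Suppose first that $z$ meets $A\setminus Z$. Take a $D$-tree containing the cluster and restrict it to $S\setminus Z$. Then $A\setminus Z$ is a side of an edge, and Lemma 1 leaves at most $2^{k+r}$ possibilities for $v$.

Otherwise $z\cap A\subseteq Z$. Then $|z|\le2k$, and $v$ is a partner of a species in $Z$. This leaves at most $k\pi$ possibilities. Adding the species of $Z$ gives the first bound. Applying it also to $S\setminus A$ gives the second. ∎

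Suppose that a class $z$ meets both $A$ and $S\setminus A$. Each of the sets $z\cap A$ and $z\setminus A$ either lies in $\partial A$ or has more than $k$ members. In the latter case it contains a species outside $Z$. This gives the following.

**Observation 3.** *Let $A$ represent a cluster $U$. From $A$ and $R\cap\partial A$ one can compute the classes that cross $U$. From $A$ and the items of $D$ that concern species of $\partial A$ one can compute the classes that pass through $U$, and also $\sigma_D(A)$.*

## 5 Locality of Erased Entries

In this section we find a bounded number of candidates for the erased entries in every column and in every row. Both arguments rearrange a $D$-tree and use the minimality of $D$.

### 5.1 Entries of One Character

**Lemma 4.** *For every character $c$ one can efficiently compute a set $L(c)$ of bounded size, independent of $D$, such that $(v,c)\in E$ implies $v\in L(c)$.*

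*Proof.* The procedure guesses a union $A$ of classes of $c$. Then, up to $k$ times, it guesses a species in $\Lambda(A)$, outputs it, and adds it to $A$. It stops if $|\Lambda(A)|>\ell$. Let $L(c)$ be the set of all outputs.

Let $(v,c)\in E$, let $h$ be the class of $v$ in $c$, and let $T$ be a $D$-tree. By Observation 2, $h^\circ\ne\emptyset$. Let $e$ be the edge by which the path from $v$ enters the hull of $h^\circ$. Let $P$ be the side of $e$ that contains $v$, and let $B$ be the other side. Then $h^\circ\subseteq B$. Since one end of $e$ lies in the hull of $h^\circ$, no live part of $c$ meets both $P$ and $B$.

The correct initial guess for $A$ is the union of the classes of $c$ whose live parts meet $P$. All species added later will belong to $P$. Consequently $A$ is always close to $P$, and Lemma 3 applies. Put $C=P\cap A$ and $Q=P\setminus A$. Every species of $Q$ has its entry in $c$ erased, and initially $v\in Q$.

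We claim that, as long as $v\in Q$, some live part meets both $C$ and $Q$ but avoids $B$. Suppose not. If $C\ne\emptyset$, form $T'$ by joining a new vertex $p$ to the roots of $T|B$, $T|C$, and $T|Q$. If $C=\emptyset$, let $T'=T$. In the first case we check Observation 1.

- A live part that meets two branches at $p$ meets both $B$ and $P$, by our supposition. Its hull in $T$ contains $e$, so each character has at most one such part.
- Let $q$ be an internal vertex of $T|C$, and let a live part meet two branches at $q$ in $T'$. If it avoids $Q$, it meets two branches at $q$ in $T$ as well. If it meets $Q$, it also meets a lower branch, which lies in $C$. It therefore meets $B$, and again its hull in $T$ contains $q$.
- The vertices of $T|Q$ are treated symmetrically, and the branches at the vertices of $T|B$ are unchanged.

Thus $T'$ is a $D$-tree. Before it enters the hull of $h^\circ$, the path from $v$ uses only vertices of $T|Q$ and possibly $p$. No live part of $c$ meets $Q$, and none meets both $C$ and $B$. Hence these vertices lie in no hull of $c$, and $(v,c)$ can be restored. This contradicts minimality and proves the claim.

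Let $z^\circ$ be the live part given by the claim. Then $z$ meets $A$, and $z\setminus A\subseteq Q\cup(z\setminus z^\circ)\subseteq Z$. So $\Lambda(A)$ contains a species of $Q$, which is the next correct guess. Since $|Q|\le k$ initially, $v$ is output within $k$ steps. ∎

### 5.2 Entries of One Species

We first describe the path that leads from an erased entry to the live part of its class.

Let $(v,d)\in E$, let $h$ be the class of $v$ in $d$, and fix $a\in h^\circ$. Choose a $D$-tree $T$ in which the path $v=p_0,p_1,\dots,p_t=a$ is as short as possible. Let $U_i$ be the side of the edge $p_ip_{i+1}$ that contains $a$. For $1\le i<t$, the branches at $p_i$ are
$$O_i=S'\setminus U_{i-1},\qquad V_i=U_{i-1}\setminus U_i,\qquad U_i.$$
Since $(v,d)$ cannot be restored, some internal vertex of the path lies in the hull of $g^\circ$ for a class $g\ne h$ of $d$. Let $p_j$ be the first such vertex.

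**Lemma 5.** *We have $j\le k+r$. For every $1\le i\le j$, the class $h$ crosses $U_{i-1}$, and there is a class $s$ with $|h\cap s|\le k+1$ that either equals $h$ or passes through $U_{i-1}$.*

*Proof.* Once the path enters the hull of $h^\circ$ it stays there. Hence for $1\le i\le j$ the vertex $p_i$ is outside this hull, and $h^\circ\subseteq U_i$. The class $h$ crosses $U_{i-1}$ because it contains $v$ and $a$.

For $1\le i<j$ the vertex $p_i$ lies in no hull of $d$. So $V_i$ contains either an entire non-empty live part of $d$ other than $h^\circ$, or a species whose entry in $d$ is erased. The sets $V_i$ are disjoint, and therefore $j-1\le(r-1)+k$.

Fix $i\le j$. If $i=t-1$, then $h^\circ=\{a\}$, so $|h|\le k+1$ and we take $s=h$. Otherwise, regroup the four subtrees on $O_i,V_i,V_{i+1},U_{i+1}$ so that those on $V_i$ and $V_{i+1}$ become siblings. This shortens the path from $v$ to $a$, so the new tree is not a $D$-tree. The branches change only at the two vertices that join the four subtrees. Hence some character has two live parts, each meeting at least two of the four sets.

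In $T$, the hull of each of these parts contains $p_i$ or $p_{i+1}$. The hulls are disjoint, so one of them, say that of $s^\circ$, contains $p_i$ but not $p_{i+1}$. Then $s^\circ$ meets $O_i$ and $V_i$ and avoids $U_i$. Thus $s$ passes through $U_{i-1}$. Moreover $h^\circ\cap s^\circ=\emptyset$, which gives $h\cap s\subseteq Z$. ∎

The algorithm does not know $h$ or $s$. The next proof shows that any nearly disjoint pair of classes passing through $U_{i-1}$ is enough to advance along the path.

**Lemma 6.** *For every species $v$ one can efficiently compute a set $J(v)$ of bounded size, independent of $D$, such that $(v,d)\in E$ implies $d\in J(v)$.*

*Proof.* The procedure runs for at most $k+r$ stages, and $J(v)$ is the set of all characters it outputs. We describe it together with the correct guesses for a given $(v,d)\in E$. Stage $i\le j$ starts with a set $A_{i-1}$ that represents $U_{i-1}$, where $A_0=S\setminus\{v\}$.

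*Step 1.* Guess $R\cap\partial A_{i-1}$, and compute the set $\mathcal K$ of classes that cross $U_{i-1}$ by Observation 3. Choose $y,y'\in\mathcal K$, possibly equal, with $|y\cap y'|\le k+1$. Output their characters. Guess whether both classes pass through $U_{i-1}$. If not, guess one that does not, delete it from $\mathcal K$, and choose a pair again.

A class that crosses $U_{i-1}$ without passing through it contains an erased entry. So at most $k$ deletions are needed. As long as $d$ has not been output, the pair $h,s$ of Lemma 5 remains available. Hence this step either outputs $d$, in which case we are done, or finds a pair $y,y'$ whose members both pass through $U_{i-1}$.

*Step 2.* Let $c,c'$ be the characters of $y,y'$. The hulls of the live parts of $y$ and $y'$ contain $p_i$. Every other live part of $c$ or $c'$ therefore lies within one branch at $p_i$. Let $B$ be the union of the classes of $c$ and $c'$, other than $y$ and $y'$, whose live parts meet $U_i$.

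The sets $B\setminus R$ and $U_i$ can differ only in species of $y\cap y'$ and in species with an erased entry in $c$ or $c'$. By Lemma 4, $U_i$ is therefore represented by $A_i=B\triangle Y$ for some
$$Y\subseteq(y\cap y')\cup L(c)\cup L(c'),\qquad |Y|\le2k+1.$$
Guess $B$ and $Y$. The number of options is bounded.

*Step 3.* The sets $S\setminus A_{i-1}$, $A_{i-1}\setminus A_i$, and $A_i$ represent the branches at $p_i$. Guess the removed species in their boundaries, and compute the classes that cross at least one branch. Output every character that has two such classes. By Observation 1 each of these characters has an erased entry, so there are at most $k$ of them.

At stage $j$, both $g$ and $h$ cross a branch at $p_j$. Hence $d$ is output by that stage at the latest. ∎

Together with the reduction of Section 4, Lemmas 4 and 6 prove the locality theorem.

**Theorem 2.** *For any matrix with at most $r$ states per character and any $k$, one can efficiently compute sets $L(c)$ and $J(v)$, each of size at most $2^{\mathrm{poly}(k,r)}$, such that every entry $(v,c)$ of every minimal cover with at most $k$ items satisfies $v\in L(c)$ and $c\in J(v)$.*

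A *local guess* for a set $A$ is a set of at most $k$ items, each of which is a species $v\in\partial A$ or an entry $(v,c)$ with $v\in\partial A$ and $c\in J(v)$. If $A$ represents a cluster, it has a bounded number of local guesses. One of them is exactly the part of $D$ required by Observation 3.

## 6 Candidate Clusters

In this section we construct a small family of sets that represents a side of every edge of some $D$-tree.

A side $U$ of an edge is *anchored* if $|U|=1$, if $|S'\setminus U|=1$, or if some character has no class passing through $U$. Let $\mathcal A_0$ consist of the singletons of $S$, their complements, and all sets $B\triangle Y$ where $B$ is a union of classes of a character $c$, $Y\subseteq L(c)$, and $|Y|\le k$. Its size is a bounded multiple of $n+m$.

**Observation 4.** *Every anchored cluster is represented in $\mathcal A_0$.*

Indeed, if no class of $c$ passes through $U$, let $B$ be the union of the classes of $c$ whose live parts meet $U$. Then $B\setminus R$ and $U$ differ only in species whose entry in $c$ is erased.

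The other clusters arise where many subtrees can be joined in any order. We first show how to list the prefixes of one such order.

**Definition 5.** *Let $x$ consist of one class $x_c$ of each character $c$. The* pieces *of $x$ are the connected components of the graph on $S'$ in which two species are adjacent if they lie in the live part of a common class outside $x$. A set $U\subseteq S'$ is* $x$-simple *if it is a union of pieces, and each of these pieces with at least two species avoids $x_c^\circ$ for some $c$.*

Let $U$ be $x$-simple, and let $A\setminus R=U$. For $\Gamma\subseteq A$ and $D'\subseteq D$, let $G(\Gamma,D')$ be the graph whose vertices are the species of $\Gamma$ not removed by $D'$. Adjacency is as in Definition 5, with live parts taken with respect to $D'$. A piece contained in $\Gamma$ is connected in this graph. However, several pieces may lie in one component, because they are joined through items of $D\setminus D'$. The next lemma locates such an item.

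**Lemma 7.** *Suppose that $G=G(\Gamma,D')$ is connected and has vertex set $\Gamma$, and that $\Gamma\setminus R$ is a union of at least two pieces. From $\Gamma$, $D'$, and $x$ one can efficiently compute a set $N$ of items, of bounded size, that avoids $D'$ and meets $D$.*

*Proof.* For each character $c$, let $\Gamma_c=\{v\in\Gamma: v\notin x_c\text{ or }v\in L(c)\}$. Let $M$ be a largest set among the components of all the graphs $G[\Gamma_c]$. Since $G$ has an edge, $|M|\ge2$. A piece in $\Gamma$ that avoids $x_c^\circ$ is a connected subset of $\Gamma_c$. Hence every piece in $\Gamma$ has at most $|M|$ species.

Let $c$ be a character that gives $M$. Extend $M$ to a connected set $M'\subseteq\Gamma$ by adding $\min\{k+1,|\Gamma\setminus M|\}$ species. Partition $M'$ into cells as follows. Each species of $(M'\setminus M)\cup(M\cap L(c))$ is a cell. Each non-empty set $(z\cap M)\setminus L(c)$, where $z\ne x_c$ is a class of $c$, is also a cell. The number $b$ of cells is at most $k+r+|L(c)|$.

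By Lemma 4, each cell is a clique of $G$, and its species outside $R$ belong to a single piece. In particular, shortest paths in $G[M']$ have at most $2b$ vertices. Select one species from each cell, and join one selected species to all the others by shortest paths in $G[M']$. For every edge used, choose a class outside $x$ that accounts for it. Let $N$ contain all species on these paths and, for every edge used, the entries of its two ends in the character of the chosen class. Then $|N|\le6b^2$ and $N\cap D'=\emptyset$.

Suppose that $N\cap D=\emptyset$. Then the paths are present in the graph of Definition 5, so all the selected species belong to one piece $Y$. Thus $Y\supseteq M'\setminus R$. If $k+1$ species were added to $M$, then $|Y|>|M|$, which is impossible. Otherwise $M'=\Gamma$, so $\Gamma\setminus R$ is a single piece, contrary to the assumption. ∎

Fix an order of all the items. Algorithm **Prefix** uses Lemma 7 to isolate the piece of a given species $u$.

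> **Algorithm 1: Prefix**$(A,x,u)$
>
> 1. $P\leftarrow\emptyset$, $\Gamma\leftarrow A$, $D'\leftarrow\emptyset$.
> 2. Sort the components of $G(\Gamma,D')$ by their first species. Add to $P$ the components that precede the one containing $u$. Let $\Gamma$ be the one containing $u$.
> 3. Guess whether to stop. If so, return $P\cup\Gamma$.
> 4. If $|D'|<k$, compute $N$ as in Lemma 7, guess an item of $N$, add it to $D'$, and go to Line 2.

**Lemma 8.** *Let $U$ be $x$-simple, and let $A\setminus R=U$. The pieces in $U$ can be ordered as $Y_1,\dots,Y_q$ so that, for every $i$ and every $u\in Y_i$, some run of* **Prefix**$(A,x,u)$ *returns a set whose intersection with $S'$ is $Y_1\cup\dots\cup Y_i$.*

*Proof.* The correct run stops when $\Gamma\setminus R$ is a single piece. Otherwise it chooses the first item of $N\cap D$. Throughout this run $D'\subseteq D$ and $\Gamma\setminus R$ is a union of pieces, so Lemma 7 applies. Each execution of Line 4 adds a new item of $D$. The run therefore returns after at most $k$ additions.

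The correct runs for two species agree until Line 2 puts the species in different components. Together, the correct runs thus form a recursive partition of $U$ in which the parts are ordered at every step. Its final parts are the pieces. Order them from left to right. The pieces added to $P$ in the run for $u$ are exactly those that precede the piece of $u$. ∎

We now define a family $\mathcal A\supseteq\mathcal A_0$. Go through all $A,A_1,A_2\in\mathcal A_0$ with $|\partial(A_1\cup A_2)|\le2\ell$, and through all local guesses for $A_1\cup A_2$. Let $x$ be the set of classes that pass through the corresponding cluster according to the guess. If $x$ has one class of each character, add to $\mathcal A$ all outputs of **Prefix**$(A,x,u)$ for all $u\in A$. This construction is efficient.

**Lemma 9.** *There is a $D$-tree in which every edge has a side represented in $\mathcal A$.*

*Proof.* Root a $D$-tree $T$ at a leaf, and let $U$ be an anchored cluster below an edge. We prove by induction on $|U|$ that the subtree on $U$ can be replaced, keeping a $D$-tree, so that all clusters in this subtree are represented in $\mathcal A$. The lemma follows by taking the cluster below the root.

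The cluster $U$ itself is represented by Observation 4, which settles the case $|U|=1$. Otherwise, let $p$ be the root of its subtree. If both child clusters are anchored, apply induction to each.

In the remaining case, let $\Pi$ be the subtree formed by descending from $p$ along edges whose lower clusters are not anchored. On every edge of $\Pi$, each character has a class passing through. Since $\Pi$ is connected and hulls are disjoint, a character $c$ has the same class $x_c$ on all these edges. The hull of $x_c^\circ$ contains $\Pi$.

The clusters $B_1,\dots,B_t$ that hang directly below $\Pi$ are anchored and partition $U$. If the live part of a class outside $x$ meets $U$, it lies within a single $B_i$, because its hull avoids $\Pi$. So $U$ is a union of pieces, each contained in some $B_i$.

Let $Y\subseteq B_i$ be a piece with at least two species. Neither $B_i$ nor its complement is a singleton, so some character $c$ has no class passing through $B_i$. The hull of $x_c^\circ$ contains $p$, so $x_c^\circ\not\subseteq B_i$. It follows that $x_c^\circ$ avoids $B_i$, and hence $Y$. Thus $U$ is $x$-simple. Moreover, no live part of $c$ meets both $Y$ and $S'\setminus Y$.

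The cluster below a lowest edge of $\Pi$ is the union of two anchored clusters. It is therefore represented by $A_1\cup A_2$ for some $A_1,A_2\in\mathcal A_0$, and the classes passing through it are exactly those of $x$. So the construction of $\mathcal A$ calls **Prefix** with this $x$ and with a set that represents $U$.

Let $Y_1,\dots,Y_q$ be the order given by Lemma 8. Replace the subtree on $U$ by joining $T|Y_1$ to $T|Y_2$, the result to $T|Y_3$, and so on. We check that this gives a $D$-tree.

- At a joining vertex, only the live parts of classes in $x$ can meet two branches.
- Suppose that a live part meets two of the new branches at a vertex $p'$ of $T|Y_i$. If its class is outside $x$, it lies in $Y_i$, and it met two branches at $p'$ in $T$. If its class is in $x$, its hull in $T$ contains $p$ and a leaf below $p'$. In both cases its hull in $T$ contains $p'$.
- The branches at vertices outside the subtree are unchanged.

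By Observation 1 the new tree is a $D$-tree. Its clusters $Y_1\cup\dots\cup Y_i$ are represented in $\mathcal A$ by Lemma 8. Each $Y_i$ is anchored and smaller than $U$, so induction completes the proof. ∎

## 7 Fixed Parameter Tractability

In this section we put the removed species back into the tree, as Theorem 1 requires, and complete the algorithm. Their positions do not affect convexity, but they must be chosen so that the resulting sides can still be listed.

Let $\mathcal W$ consist of the singletons of $S$, the sets $A\triangle Y$ with
$$A\in\mathcal A,\qquad |\partial A|\le2\ell,\qquad Y\subseteq\partial A,\qquad |Y|\le k,$$
and the complements of all these sets.

**Lemma 10.** *There is a tree $T^+$ on $S$ in which the live parts of each character have disjoint hulls, and in which every side of every edge belongs to $\mathcal W$ and represents a cluster.*

*Proof.* Let $T$ be the tree of Lemma 9, and let $u\in R$. Consider the hulls of the non-empty live parts of the classes that contain $u$. Suppose that a vertex $p$ lies in all of them. Subdivide an edge at $p$, attach $u$ to the new vertex, and restore $u$. Each of these hulls extends to $u$ without conflict, since any hull that used the subdivided edge already contained $p$. A class of $u$ whose live part was empty now has the leaf $u$ as its hull. So $D\setminus\{u\}$ is a cover, a contradiction.

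Pairwise intersecting subtrees of a tree have a common vertex. Hence two of the hulls are disjoint. Let $e_u$ be an edge that separates them. Form $T^+$ by subdividing $e_u$ and attaching $u$ there, for every $u\in R$. Species assigned to the same edge are attached in any order. They have no live entries, so the hulls remain disjoint.

The two sides of a new leaf edge belong to $\mathcal W$, and they represent $\emptyset$ and $S'$. Every other edge of $T^+$ is a segment of an edge of $T$. Let $U$ be a side of that edge represented by some $A\in\mathcal A$, and let $W$ be the corresponding side in $T^+$. Then $W$ also represents $U$, so $W\triangle A\subseteq R$.

Let $u\in W\setminus A$. Since $u$ is attached on the side $W$, the cluster $U$ contains a whole side of $e_u$. So some class $z$ containing $u$ satisfies $\emptyset\ne z^\circ\subseteq U\subseteq A$. Then $z\setminus A\subseteq Z$, and $u\in\Lambda(A)$. Symmetrically, $A\setminus W\subseteq\Lambda(S\setminus A)$. Thus $W\triangle A\subseteq R\cap\partial A$. By Lemma 3, $W$ and its complement belong to $\mathcal W$. ∎

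> **Algorithm 2: Reconstruct**
>
> 1. Reduce the instance by Lemma 2. If at most three species remain, return the deleted species.
> 2. Compute the sets $L(c)$ and $J(v)$, and the families $\mathcal A$ and $\mathcal W$.
> 3. For each non-empty proper subset $W\in\mathcal W$ with $|\partial W|\le2\ell$, and each local guess for $W$, add to $\mathcal L$ the state given by Observation 3.
> 4. Run the dynamic programming algorithm on $\mathcal L$.
> 5. Return its solution together with the species deleted in Line 1.

If the total weight is infinite, the algorithm reports failure.

**Theorem 3.** *Given a matrix with at most $r$ states per character, an integer $k$, and non-negative (possibly infinite) weights on the entries and species, Algorithm* **Reconstruct** *finds a cover of minimum weight among those with at most $k$ items, together with a tree for it, or correctly reports that no such cover has finite weight. Its running time is $2^{\mathrm{poly}(k,r)}$ times a fixed polynomial in the input size.*

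*Proof.* By Lemma 2 it suffices to consider the reduced instance. Any solution returned is feasible by Theorem 1.

Let $D$ be a minimal optimal cover, and let $T^+$ be the tree of Lemma 10. Every side $W$ of $T^+$ belongs to $\mathcal W$, and $|\partial W|\le2\ell$ by Lemma 3. By Lemma 6, one local guess for $W$ consists of exactly the items of $D$ that concern $\partial W$. So $\sigma_D(W)\in\mathcal L$ by Observation 3. By Theorem 1, the computed value is at most $w(D)$.

Line 1 takes polynomial time, and the sets $L(c)$ and $J(v)$ are computed efficiently. The family $\mathcal A$ receives a bounded number of sets for each choice of three members of $\mathcal A_0$ and one species. Passing to $\mathcal W$ and then to $\mathcal L$ multiplies the size by bounded factors. Hence $|\mathcal L|\le2^{\mathrm{poly}(k,r)}\,n(n+m)^3$, and the dynamic programming algorithm is efficient. ∎

**Corollary 1.** *For $n$ species and $m$ characters with at most $r$ states each, the following can be found, if they exist, in time $2^{\mathrm{poly}(k,r)}(nm)^{O(1)}$:*

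1. *a tree of recoloring distance at most $k$;*
2. *a set of at most $k$ species whose removal leaves a perfect phylogeny.*

The results assume a complete matrix. A missing entry can be given a state of its own, since a class with one member imposes no constraint. They therefore extend to matrices with at most $\mu$ missing entries per character, with $r$ replaced by $r+\mu$.

## References

[1] R. Agarwala and D. Fernández-Baca. A polynomial-time algorithm for the perfect phylogeny problem when the number of character states is fixed. *SIAM Journal on Computing*, 23(6):1216–1224, 1994.

[2] R. Bar-Yehuda, I. Feldman, and D. Rawitz. Improved approximation algorithm for convex recoloring of trees. *Theory of Computing Systems*, 43(1):3–18, 2008.

[3] G. E. Blelloch, K. Dhamdhere, E. Halperin, R. Ravi, R. Schwartz, and S. Sridhar. Fixed parameter tractability of binary near-perfect phylogenetic tree reconstruction. In *33rd International Colloquium on Automata, Languages and Programming*, 2006.

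[4] S. Böcker, Q. B. A. Bui, and A. Truss. Improved fixed-parameter algorithms for minimum-flip consensus trees. *ACM Transactions on Algorithms*, 8(1), 2012.

[5] H. L. Bodlaender, M. R. Fellows, and T. J. Warnow. Two strikes against perfect phylogeny. In *19th International Colloquium on Automata, Languages and Programming*, pages 273–283, 1992.

[6] D. Chen, O. Eulenstein, D. Fernández-Baca, and M. Sanderson. Minimum-flip supertrees: complexity and algorithms. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 3(2):165–173, 2006.

[7] D. Fernández-Baca and J. Lagergren. A polynomial-time algorithm for near-perfect phylogeny. *SIAM Journal on Computing*, 32(5):1115–1127, 2003.

[8] L. van Iersel, M. Jones, and S. Kelk. A third strike against perfect phylogeny. *Systematic Biology*, 68(5):814–827, 2019.

[9] S. Kannan and T. Warnow. A fast algorithm for the computation and enumeration of perfect phylogenies. *SIAM Journal on Computing*, 26(6):1749–1763, 1997.

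[10] C. Komusiewicz and J. Uhlmann. A cubic-vertex kernel for flip consensus tree. *Algorithmica*, 68(1):81–108, 2014.

[11] F. Lam, D. Gusfield, and S. Sridhar. Generalizing the splits equivalence theorem and four gamete condition: perfect phylogeny on three-state characters. *SIAM Journal on Discrete Mathematics*, 25(3):1144–1175, 2011.

[12] S. Moran and S. Snir. Efficient approximation of convex recolorings. *Journal of Computer and System Sciences*, 73(7):1078–1089, 2007.

[13] S. Moran and S. Snir. Convex recolorings of strings and trees: definitions, hardness results and algorithms. *Journal of Computer and System Sciences*, 74(5):850–869, 2008.

[14] C. Semple and M. Steel. *Phylogenetics*. Oxford University Press, 2003.

[15] M. Steel. The complexity of reconstructing trees from qualitative characters and subtrees. *Journal of Classification*, 9:91–116, 1992.
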